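# A Short Analysis of (Variance-Reduced) Policy Gradient and Natural Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the global convergence theorems of Liu, Zhang, Başar and Yin for policy gradient (PG), natural PG (NPG), and their variance-reduced versions. Everything rests on two elementary inequalities for the return. With them, i) the four theorems, as stated, follow from a single NPG step taken backwards, which removes Ekeland's variational principle from a recent argument of Naskar et al.; and ii) a sharper form, in which the approximation error is charged only at the iterates, follows from one ascent estimate shared by all four methods. The argument of Naskar et al. does not reach this second form.

## 1 Introduction

Policy gradient (PG) methods improve a parametrized policy by stochastic ascent on its expected return $J$ [3]. Natural PG (NPG) methods precondition the ascent with the Fisher information matrix [4]. Since $J$ is not concave, general optimization theory promises only nearly stationary points.

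Liu, Zhang, Başar and Yin [1] went further for policies whose Fisher matrix is uniformly positive definite. Their main result (Theorems 4.6, 4.9, 4.11 and 4.13) is that PG, NPG, and the variance-reduced methods SRVR-PG and SRVR-NPG all achieve

$$
J^\star-\frac1K\sum_{k=0}^{K-1}\mathbb E\,J(\theta^k)\le\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}+\varepsilon. \tag{1}
$$

PG uses $\mathcal O(\varepsilon^{-4})$ trajectories, and the other three use $\mathcal O(\varepsilon^{-3})$. The proof consists of a stationary analysis and a global analysis for each method.

This result can be read in two ways. As stated, $\varepsilon_{\rm bias}$ bounds an approximation error at *every* parameter. Naskar et al. [2] recently showed that every policy in the class is then already within $\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$ of optimal. This is the shortest earlier route to (1) that we know. The proof in [1], however, uses the error only at the *iterates*, and so yields a sharper statement that does depend on the algorithm. We simplify the proofs of both readings.

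**Contributions.** First, we prove the theorems as stated from two inequalities (Proposition 1) and one substitution (Theorem 2). The conclusion of Theorem 2, and the idea of examining nearly worst policies, belong to [2]. Our saving on their already short argument is that no variational principle is needed to select a good minimizing sequence, because every minimizing sequence works. We use the Lipschitz score assumption of [1], whereas [2] assumes that $J$ is differentiable.

Second, we prove the sharper statement for all four methods at once (Theorem 3). The saving here is much larger. Measuring errors by the residual of the linear system that defines the update lets one estimate replace the four stationary analyses. Two short lemmas replace the results that [1] imports.

| Proof | Main quoted results | Error charged only at iterates |
|---|---|---|
| Liu et al. [1] | performance difference lemma; PG theorem; smoothness, variance and stationarity bounds of [9]; least-squares SGD theorem of [12] | yes |
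| Naskar et al. [2] | performance difference lemma; PG theorem; Ekeland's principle | no |
| Theorem 2 | none | no |
| Theorem 3 | none | yes |

*Table 1: Ingredients of the proofs of (1). We derive the two classical identities where they are used.*

**Related Work.**

**Global Convergence of (Natural) PG.** The transferred approximation error and the Kullback–Leibler potential come from Agarwal et al. [6], who build on the performance difference lemma [5]. Our inequality (6) is the first step of that analysis. It also underlies the gradient domination bound of Ding et al. [7, Lemma 4.7], to which [2] applies Ekeland's principle. The smoothness constant in (7), and the use of orthogonality of scores to obtain it, are due to Yuan et al. [8]. Faster rates for other algorithms appear in [14, 15].

**Variance Reduction for PG.** SRVR-PG is due to Xu et al. [9] and adapts SARAH and SPIDER [10, 11]. Lemma 4 follows their martingale argument, with an elementary bound on the importance weights. Lemma 5 uses the summation identity behind Polyak–Juditsky averaging [13].

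## 2 Preliminaries

### 2.1 Markov Decision Processes

We consider a Markov decision process with rewards $|r(s,a)|\le R$, discount factor $\gamma\in(0,1)$ and a fixed initial distribution. Put $\beta=1/(1-\gamma)$ and $r_h=r(s_h,a_h)$. A policy $\pi$ has return $J(\pi)=\mathbb E_\pi\sum_{h\ge0}\gamma^hr_h$, value functions $V^\pi$ and $Q^\pi$, advantage $A^\pi=Q^\pi-V^\pi$, and visitation measure

$$
\nu^\pi=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathrm{Law}_\pi(s_h,a_h).
$$

An optimal policy $\pi^\star$ has return $J^\star$ and visitation measure $\nu^\star$.

The policies $\pi_\theta$, $\theta\in\mathbb R^d$, have positive densities that are differentiable in $\theta$. We write $J(\theta)$, $A^\theta$, $\nu^\theta$ and $\mathbb E_\theta$ for the associated objects. The score and its partial sums along a trajectory are

$$
\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a\mid s),\qquad Z_h(\theta)=\sum_{i=0}^h\psi_\theta(s_i,a_i).
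$$

### 2.2 (Natural) Policy Gradient Methods

Each method starts from a fixed $\theta^0$ and iterates $\theta^{k+1}=\theta^k+\eta w^k$ for $0\le k<K$, drawing fresh samples at every step.

In **PG**, $w^k$ is the average over $N$ trajectories from $\pi_{\theta^k}$ of $g(\tau\mid\theta^k)$, where

$$
g(\tau\mid\theta)=\sum_{h<H}\gamma^hr_hZ_h(\theta).
$$

The Fisher matrix is $F(\theta)=\mathbb E_{\nu^\theta}[\psi_\theta\psi_\theta^\top]$.

**Assumption 1.** There is $\mu>0$ such that $F(\theta)\succeq\mu I$ for all $\theta$.

The exact NPG direction $w_\theta$ minimizes $\mathbb E_{\nu^\theta}[(\beta A^\theta-w^\top\psi_\theta)^2]$ over $w$. Its normal equations are

$$
F(\theta)w_\theta=\beta\,\mathbb E_{\nu^\theta}[A^\theta\psi_\theta]. \tag{2}
$$

**NPG** approximates $w_{\theta^k}$ by averaged SGD with stepsize $\alpha=1/(4G^2)$, where $G$ is the score bound in Assumption 3:

$$
x_0=0,\qquad x_{t+1}=x_t+\alpha\,(y_t-\psi_t\psi_t^\top x_t),\qquad w^k=\frac1T\sum_{t=1}^Tx_t. \tag{3}
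$$

Here $\psi_t$ is the score at an independent draw from $\nu^{\theta^k}$, and $y_t=\beta\hat A_t\psi_t$. The unbiased advantage estimate $\hat A_t$ is the difference of two reward sums over geometric horizons of mean $\beta$. Such a horizon has second moment at most $2\beta^2$, so $\mathbb E\hat A_t^2\le8R^2\beta^2$. Each SGD step costs $\mathcal O(1)$ trajectories.

## 3 Variance-Reduced Policy Gradient Methods

For a trajectory $\tau$ drawn from $\pi_\theta$ and another parameter $\theta'$, define

$$
\omega_h=\prod_{i=0}^h\frac{\pi_{\theta'}(a_i\mid s_i)}{\pi_\theta(a_i\mid s_i)},\qquad g_w(\tau\mid\theta')=\sum_{h<H}\gamma^hr_h\,\omega_hZ_h(\theta'). \tag{4}
$$

Divide the $K=Sm$ iterations into $S$ epochs of length $m$. At the start of an epoch, $u^k$ is the PG estimate from $N$ trajectories. At every other step, draw $B$ trajectories from $\pi_{\theta^k}$ and set

$$
u^k=u^{k-1}+\frac1B\sum_{j=1}^B\big(g(\tau_j\mid\theta^k)-g_w(\tau_j\mid\theta^{k-1})\big). \tag{5}
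$$

**SRVR-PG** takes $w^k=u^k$, so PG is the case $m=1$. **SRVR-NPG** computes $w^k$ by (3) with $y_t=u^k$.

In total, the estimates $u^k$ cost $S(N+(m-1)B)$ trajectories, and the runs of (3) cost $\mathcal O(KT)$.

## 4 Theoretical Results

Like Assumption 1, the remaining assumptions are those of [1].

**Assumption 2.** For all $\theta$, $\mathbb E_\theta\|g(\tau\mid\theta)-\mathbb E_\theta g(\tau\mid\theta)\|^2\le\sigma^2$.

**Assumption 3.** For all $\theta,\theta',s,a$, we have $\|\psi_\theta(s,a)\|\le G$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le M\|\theta-\theta'\|$.

**Assumption 4.** For all $\theta,\theta'$ and $h<H$, $\mathrm{Var}_\theta(\omega_h)\le W$.

**Assumption 5.** For all $\theta$,

$$
b(\theta):=\Big(\mathbb E_{\nu^\star}\big[(\beta A^\theta-w_\theta^\top\psi_\theta)^2\big]\Big)^{1/2}\le\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}.
$$

### 4.1 Two Inequalities for Global Convergence

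The direction $w_\theta$ controls both the optimality gap and the effect of a step.

**Proposition 1.** *Let Assumptions 1 and 3 hold, and put $L=(G^2+M)R\beta^2$. For all $\theta,v\in\mathbb R^d$,*

$$
J^\star-J(\theta)\le b(\theta)+\mathbb E_{\nu^\star}[\psi_\theta]^\top w_\theta, \tag{6}
$$

$$
\big|J(\theta+v)-J(\theta)-v^\top F(\theta)w_\theta\big|\le\tfrac L2\|v\|^2. \tag{7}
$$

The first inequality comes from a telescoping sum, and the second from Taylor's formula for a likelihood ratio. Both are proved in App. A.

### 4.2 Global Convergence Results

Table 2 lists the parameter orders. Its last column follows from the trajectory count in Sec. 3.

| Method | $\eta$ | Iterations | Samples per step | Trajectories |
|---|---|---|---|---|
| PG | $\frac1{4L}$ | $K=\beta^2\varepsilon^{-2}$ | $N=\sigma^2\varepsilon^{-2}$ | $\sigma^2\beta^2\varepsilon^{-4}$ |
| NPG | $\frac{\mu^2}{4G^2L}$ | $K=\beta^2\varepsilon^{-1}$ | $T=\beta^4\varepsilon^{-2}$ | $\beta^6\varepsilon^{-3}$ |
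| SRVR-PG | $\frac1{8L}$ | $S=\beta^{5/2}\varepsilon^{-1}$, $m=\beta^{-1/2}\varepsilon^{-1}$ | $N=\sigma^2\varepsilon^{-2}$, $B=W\beta^{1/2}\varepsilon^{-1}$ | $(W+\sigma^2)\beta^{5/2}\varepsilon^{-3}$ |
| SRVR-NPG | $\frac\mu{16L}$ | $S=\beta^{5/2}\varepsilon^{-1/2}$, $m=(\beta\varepsilon)^{-1/2}$ | $N=\sigma^2\varepsilon^{-2}$, $B=W\beta^{1/2}\varepsilon^{-3/2}$, $T=\beta^4\varepsilon^{-2}$ | $(W+\sigma^2)\beta^{5/2}\varepsilon^{-5/2}+\beta^6\varepsilon^{-3}$ |

*Table 2: Counts are given up to constants, for $\varepsilon$ small enough that rounding is immaterial. The sample complexities are those of [1].*

**Theorem 2.** *Under Assumptions 1, 3 and 5, every $\theta$ satisfies $J^\star-J(\theta)\le\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$. Hence (1) holds for all four methods with any parameters. In particular, it holds with the stepsizes, horizons and sample sizes of [1, Theorems 4.6, 4.9, 4.11 and 4.13].*

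*Proof.* Let $\underline J=\inf_\theta J(\theta)\ge-R\beta$. Taking $v=-(\mu/L)w_\theta$ in (7) gives

$$
\underline J\le J(\theta+v)\le J(\theta)-\frac{\mu^2}{2L}\|w_\theta\|^2.
$$

Thus $w_{\theta_n}\to0$ along any sequence with $J(\theta_n)\to\underline J$. By (6),

$$
J^\star-J(\theta_n)\le\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}+G\|w_{\theta_n}\|.
$$

Let $n\to\infty$ and use $J(\theta)\ge\underline J$. ∎

**Remark.** These lines and App. A are the entire proof of the four theorems as stated. The rest of the paper concerns the sharper form, which drops Assumption 5.

Put $\Delta=J^\star-J(\theta^0)$ and $D=\mathbb E_{s\sim\nu^\star}\mathrm{KL}\big(\pi^\star(\cdot\mid s)\,\|\,\pi_{\theta^0}(\cdot\mid s)\big)$. As in [1], both are treated as constants. Only NPG and SRVR-NPG involve $D$, and for them we assume it is finite. We take $W\ge1$, matching the factor $W+1$ in the explicit constants of [1].

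**Theorem 3.** *Let Assumptions 1–4 hold, and let $0<\varepsilon\le1$. There is $\Lambda\ge1$, depending only on $G,M,R,\mu,\Delta,D$, with the following property. Take $\eta$ and $m$ from Table 2, multiply its entries for $K,S,N,B,T$ by $\Lambda$, round all counts up, and set $H=\lceil2\beta\log(\Lambda\beta^2/\varepsilon)\rceil$. Then each of the four methods satisfies*

$$
J^\star-\frac1K\sum_{k=0}^{K-1}\mathbb E\,J(\theta^k)\le\frac1K\sum_{k=0}^{K-1}\mathbb E\,b(\theta^k)+\varepsilon. \tag{8}
$$

The proof, in Apps. B and C, uses Assumption 1 only at the iterates.

**Remark.** Theorem 3 departs from the printed parameters of [1] in three places. None affects the sample complexities in Table 2.

- We use $L$ in place of the smoothness constant $L_J$, for which [1] gives two different formulas. Our $L$ has the order $\beta^2$ used in the counts there.
- We display the factor $\beta$ in $H$.
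- For SRVR-PG, $N$ has order $\sigma^2\varepsilon^{-2}$, as in the proof in [1]. The statement there has $\sigma^2\varepsilon^{-1}$.

Theorem 2 covers the printed choices verbatim.

**Remark.** Unlike (1), the bound (8) fails for arbitrary sequences. Take one state, actions $a\in\{0,1,2\}$, reward $\mathbf 1\{a=0\}$, and

$$
\pi_\theta(a)=\tfrac16\big(2+\cos(\theta-2\pi a/3)\big).
$$

Assumptions 1 and 3 hold, with $\mu=1/12$. For $p=\pi_\theta(0)$ we have $J=\beta p$ and $w_\theta=\beta p'/F$. Cauchy–Schwarz gives $(p')^2\le p(1-p)F$, and hence

$$
J^\star-J(\theta)-b(\theta)=\frac{\beta\,(p')^2}{pF}.
$$

So a sequence that stays at a non-stationary point violates (8) for small $\varepsilon$.

## 5 Concluding Remarks

Both forms of the result of [1] follow from (6) and (7). When the approximation error is bounded everywhere, one application of (7) against the NPG direction suffices. When it is measured along the run, we sum (7) over the steps taken. Sampling, truncation, variance reduction and the inexact inner solver then all enter through a single residual.

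## A Proof of Proposition 1

**Proof of (6).** Along a trajectory of $\pi^\star$, the conditional mean of $r_h+\gamma V^\theta(s_{h+1})-V^\theta(s_h)$ given $(s_h,a_h)$ is $A^\theta(s_h,a_h)$. Multiply by $\gamma^h$ and sum. The value terms telescope, leaving

$$
J^\star-J(\theta)=\mathbb E_{\nu^\star}[\beta A^\theta].
$$

Add and subtract $w_\theta^\top\psi_\theta$ inside the expectation, and apply Cauchy–Schwarz to the difference.

**Proof of (7).** Assumption 3 gives $\pi_{\theta'}\le e^{G\|\theta'-\theta\|}\pi_\theta$, so we may differentiate $\int\pi_\theta(a\mid s)\,da=1$ under the integral. Hence each score has mean zero given the past and the current state. The terms of $Z_h(\theta)$ are therefore orthogonal under $\mathbb E_\theta$, and

$$
\mathbb E_\theta\|Z_h(\theta)\|^2\le(h+1)G^2\qquad\text{for every }\theta.
$$

Let $p_h(t)$ be the likelihood ratio $\omega_h$ of (4) with $\theta'=\theta+tv$. Then $p_h(0)=1$, and $p_h'(t)=p_h(t)\,v^\top Z_h(\theta+tv)$ is Lipschitz on $[0,1]$. Taylor's formula with integral remainder gives

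$$
\big|p_h(1)-1-v^\top Z_h(\theta)\big|\le\|v\|^2\int_0^1(1-t)\,p_h(t)\Big(\|Z_h(\theta+tv)\|^2+(h+1)M\Big)dt.
$$

The factor $p_h(t)$ turns $\mathbb E_\theta$ into $\mathbb E_{\theta+tv}$. So the right side has $\mathbb E_\theta$-mean at most $\frac12(h+1)(G^2+M)\|v\|^2$.

Now $J(\theta+v)-J(\theta)=\sum_h\gamma^h\mathbb E_\theta[r_h(p_h(1)-1)]$ and $\sum_h(h+1)\gamma^h=\beta^2$. Thus $J(\theta+v)-J(\theta)$ is within $\frac L2\|v\|^2$ of a linear function of $v$, whose coefficient is

$$
\nabla J(\theta)=\sum_{h\ge0}\gamma^h\mathbb E_\theta[r_hZ_h(\theta)]
=\beta\,\mathbb E_{\nu^\theta}[Q^\theta\psi_\theta]
=\beta\,\mathbb E_{\nu^\theta}[A^\theta\psi_\theta]
=F(\theta)w_\theta. \tag{9}
$$

The second equality collects the rewards that multiply each score, in an absolutely convergent sum. The third uses the zero mean of the score, and the last is (2). ∎

## B Helper Lemmas

These lemmas are needed only for Theorem 3. For a random vector $X$ and a random sequence $x=(x^k)_{k<K}$, define the norms

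$$
\|X\|_{L^2}^2=\mathbb E\|X\|^2,\qquad\|x\|_{\rm av}^2=\frac1K\sum_{k<K}\mathbb E\|x^k\|^2.
$$

Inside $\|\cdot\|_{\rm av}$, a function of $\theta$ stands for the sequence of its values at the iterates.

**Lemma 4.** *Let $C=\sqrt2\,R\,(G^2\sqrt{W+1}+M)\,\beta^{5/2}$. The estimates $u^k$ satisfy*

$$
\|u-\nabla J\|_{\rm av}\le\frac\sigma{\sqrt N}+4GR\beta^2e^{-H/(2\beta)}+C\eta\sqrt{\frac{m-1}B}\;\|w\|_{\rm av}.
$$

*The last term is absent for PG.*

*Proof.* Fix $\theta,\theta'$ and put $z=G\|\theta'-\theta\|$. Each factor $X$ of $\omega_h$ lies in $[e^{-z},e^z]$ and has conditional mean $1$. Expanding $(e^z-X)(X-e^{-z})\ge0$, as in the Bhatia–Davis inequality, bounds its conditional second moment by $2\cosh z-1\le e^{z^2}$. Hence $\log(1+\mathrm{Var}\,\omega_h)\le(h+1)z^2$. Since $x\le(1+x)\log(1+x)$ for $x\ge0$, Assumption 4 gives

$$
\mathrm{Var}\,\omega_h\le(W+1)(h+1)z^2.
$$

Write $\omega_hZ_h(\theta')-Z_h(\theta)=(\omega_h-1)Z_h(\theta')+(Z_h(\theta')-Z_h(\theta))$. Its $L^2$ norm is at most $(h+1)^{3/2}(G^2\sqrt{W+1}+M)\|\theta'-\theta\|$. By Cauchy–Schwarz, $\sum_h(h+1)^{3/2}\gamma^h\le(\beta^2\cdot2\beta^3)^{1/2}$. Therefore

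$$
\|g(\tau\mid\theta)-g_w(\tau\mid\theta')\|_{L^2}\le C\|\theta'-\theta\|. \tag{10}
$$

Let $\bar g(\theta)=\mathbb E_\theta\,g(\tau\mid\theta)$. A change of measure gives $\mathbb E_\theta\,g_w(\tau\mid\theta')=\bar g(\theta')$. By (5), $u^k-\bar g(\theta^k)$ is thus a martingale within each epoch. Its first value has second moment at most $\sigma^2/N$. By (10), its increment at step $k$ has second moment at most $C^2\eta^2\,\mathbb E\|w^{k-1}\|^2/B$. Each increment affects at most $m-1$ indices, so orthogonality yields

$$
\|u-\bar g\|_{\rm av}^2\le\frac{\sigma^2}N+\frac{C^2\eta^2(m-1)}B\|w\|_{\rm av}^2.
$$

Finally, (9) bounds the truncation error:

$$
\|\bar g-\nabla J\|\le GR\sum_{h\ge H}(h+1)\gamma^h\le\frac{GR\,\gamma^{H/2}}{(1-\sqrt\gamma)^2}\le4GR\beta^2e^{-H/(2\beta)}.
$$

The triangle inequality finishes the proof. ∎

**Lemma 5.** *In (3), let $(\psi_t,y_t)$ be i.i.d. with $\|\psi_t\|\le G$, $\mathbb E[\psi_t\psi_t^\top]=F\succeq\mu I$, $\mathbb Ey_t=\bar y$ and $\|y_t\|_{L^2}\le Y$. Then*

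$$
\|Fw^k-\bar y\|_{L^2}\le\kappa Y,\qquad\text{where }\kappa=\frac{19G^2}{\mu\sqrt T}.
$$

*Proof.* Note that $\mu\le G^2$ and $\alpha G^2\le1$. For fixed $x$,

$$
\mathbb E\|x-\alpha\psi_t\psi_t^\top x\|^2\le\|x\|^2-\alpha\,x^\top Fx\le(1-\alpha\mu)\|x\|^2.
$$

Hence $\|x_{t+1}\|_{L^2}\le(1-\alpha\mu/2)\|x_t\|_{L^2}+\alpha Y$. By induction, $\|x_t\|_{L^2}\le2Y/\mu$ for all $t$.

The vectors $\xi_t=(y_t-\psi_t\psi_t^\top x_t)-(\bar y-Fx_t)$ are martingale differences. Centering does not increase the $L^2$ norm, so $\|\xi_t\|_{L^2}\le Y+2G^2Y/\mu\le3G^2Y/\mu$.

Run (3) for one extra step, for the analysis only, and sum over $1\le t\le T$:

$$
Fw^k-\bar y=\frac1T\sum_{t=1}^T\xi_t-\frac{x_{T+1}-x_1}{\alpha T}.
$$

The two terms have $L^2$ norms at most $3G^2Y/(\mu\sqrt T)$ and $16G^2Y/(\mu T)$. ∎

## C Proof of Theorem 3

For PG and SRVR-PG, put $P_k=I$ and $\lambda=1$. For NPG and SRVR-NPG, put $P_k=F(\theta^k)$ and $\lambda=\mu$. In all cases $P_k\succeq\lambda I$ and $\eta\le\lambda/(2L)$. Define the residual

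$$
e^k=P_kw^k-\nabla J(\theta^k).
$$

All second moments below are finite: $g$ is bounded, $g_w$ is bounded in $L^2$ by Assumption 4, and the SGD iterates were bounded in the proof of Lemma 5. Implied constants depend only on $G,M,R,\mu,\Delta,D$, and not on $\Lambda$.

**Bounding the residual.** We claim that, for large $\Lambda$,

$$
\|e\|_{\rm av}\le\delta+q\|w\|_{\rm av},\qquad\delta=\mathcal O(\varepsilon/\sqrt\Lambda),\qquad q=2C\eta\sqrt{(m-1)/B}, \tag{11}
$$

where $q=0$ for PG and NPG. The choices of $N$ and $H$ make the first two terms in Lemma 4 $\mathcal O(\varepsilon/\sqrt\Lambda)$. The choice of $T$ gives $\kappa\beta^2=\mathcal O(\varepsilon/\sqrt\Lambda)$, so $\kappa\le1$ for large $\Lambda$.

- For PG and SRVR-PG, (11) is Lemma 4.
- For NPG, apply Lemma 5 conditionally on $\theta^k$. We may take $Y=\sqrt8\,GR\beta^2$, and $\bar y=\nabla J(\theta^k)$ by (9).
- For SRVR-NPG, apply Lemma 5 conditionally on $(\theta^k,u^k)$, with $Y=\|u^k\|$. By (9), $\|\nabla J\|\le GR\beta^2$. Hence
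$$
\|e\|_{\rm av}\le\kappa\|u\|_{\rm av}+\|u-\nabla J\|_{\rm av}\le\kappa GR\beta^2+2\|u-\nabla J\|_{\rm av},
$$
and Lemma 4 gives (11).

**Bounding the steps.** By (7), (9) and Young's inequality,

$$
J(\theta^{k+1})-J(\theta^k)\ge\eta\,(w^k)^\top(P_kw^k-e^k)-\frac{L\eta^2}2\|w^k\|^2\ge\frac{\eta\lambda}4\|w^k\|^2-\frac\eta{2\lambda}\|e^k\|^2.
$$

The left sides sum to at most $\Delta$, so $\|w\|_{\rm av}^2\le4\Delta/(\lambda\eta K)+2\|e\|_{\rm av}^2/\lambda^2$. If $q\le\lambda/3$, inserting (11) and rearranging gives

$$
\|w\|_{\rm av}^2\le\frac{8\Delta}{\lambda\eta K}+\frac{8\delta^2}{\lambda^2}. \tag{12}
$$

**Bounding the gap.** Let $\mathcal E=\frac1K\sum_{k<K}\mathbb E[J^\star-J(\theta^k)-b(\theta^k)]$. We must show that $\mathcal E\le\varepsilon$. By (9),

$$
w_{\theta^k}=F(\theta^k)^{-1}(P_kw^k-e^k). \tag{13}
$$

Also $\eta=\Theta(\beta^{-2})$, so $q^2=\mathcal O(W\beta(m-1)/B)$ for the variance-reduced methods.

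*Case $P_k=I$.* Table 2 gives $1/(\eta K)=\mathcal O(\varepsilon^2/\Lambda)$ and $q^2=\mathcal O(1/\Lambda)$. For large $\Lambda$, (12) and (11) show that $\|w\|_{\rm av}$ and $\|e\|_{\rm av}$ are both $\mathcal O(\varepsilon/\sqrt\Lambda)$. By (6) and (13),

$$
\mathcal E\le\frac G\mu\big(\|w\|_{\rm av}+\|e\|_{\rm av}\big)=\mathcal O(\varepsilon/\sqrt\Lambda).
$$

*Case $P_k=F(\theta^k)$.* Table 2 gives $1/(\eta K)=\mathcal O(\varepsilon/\Lambda)$ and $q^2=\mathcal O(\varepsilon/\Lambda)$. For large $\Lambda$, (12) gives $\|w\|_{\rm av}^2=\mathcal O(\varepsilon/\Lambda)$, and then (11) gives $\|e\|_{\rm av}=\mathcal O(\varepsilon/\sqrt\Lambda)$.

By (13), $\|w_{\theta^k}-w^k\|\le\|e^k\|/\mu$. By Assumption 3, at every $(s,a)$,

$$
\psi_{\theta^k}^\top w^k\le\frac1\eta\log\frac{\pi_{\theta^{k+1}}}{\pi_{\theta^k}}+\frac{M\eta}2\|w^k\|^2.
$$

The logarithms telescope, and $\mathbb E_{\nu^\star}\log(\pi_{\theta^K}/\pi_{\theta^0})\le D$ because Kullback–Leibler divergence is nonnegative. Thus (6) yields

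$$
\mathcal E\le\frac D{\eta K}+\frac{M\eta}2\|w\|_{\rm av}^2+\frac G\mu\|e\|_{\rm av}=\mathcal O(\varepsilon/\sqrt\Lambda).
$$

In both cases, a sufficiently large $\Lambda$ gives $\mathcal E\le\varepsilon$, which is (8). ∎
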